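# An Optimal Control Problem for Duct Flows with Sonic Points and Arbitrarily Many Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the design of a duct whose steady quasi-one-dimensional Euler flow matches a target velocity, subject to bounds on the logarithmic derivative of the area. Cliff, Heinkenschloss, and Shenoy obtained Lagrange multipliers for diverging ducts with one shock, assuming a smooth target and a nondegeneracy condition. Here the duct may converge and diverge, and the flow may have sonic points and infinitely many shocks. For nonsonic inflow and outflow velocities and a target of bounded variation, we prove that every $L^2$-local minimizer has a bounded Lagrange multiplier. No constraint qualification is needed. In the second part we determine the structure of optimal flows when the two bounds have opposite signs. The duct has a corner at every sonic point at which the one-sided limits of the target are nonsonic. The number of shocks is finite if the target is also piecewise Hölder continuous with exponent greater than $1/2$. An example shows that this fails for the exponent $1/2$.

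**Key words** Optimal control, Euler flow equations, shocks, sonic points, Lagrange multipliers.

**AMS subject classifications** 49K15, 49J15, 76H05

## 1 Introduction

Consider a polytropic gas with density $\rho$, velocity $u>0$, pressure $P$, and total enthalpy $H$ in a duct of cross section $A(x)$, $0\le x\le1$. In a steady state, the balance of mass, momentum, and energy reads
$$(\rho uA)'=0,\qquad ((\rho u^2+P)A)'=PA',\qquad (\rho uHA)'=0 .$$
Frank and Shubin [8] reduced this system to the scalar equation
$$f(u)'=q\,G(u),\qquad f(u)=u+\frac{c^2}{u},\qquad G(u)=\frac{c^2}{u}-\bar\gamma u .\tag{1.1}$$
Here $q=A'/A$, $\bar\gamma=(\gamma-1)/(\gamma+1)$ with adiabatic exponent $\gamma>1$, and $c=\sqrt{2H\bar\gamma}$ is the sonic velocity. Given a target $u^d$ and bounds $\alpha<\beta$, the design problem is
$$\text{minimize}\quad J(u)=\frac12\int_0^1(u-u^d)^2\,dx\tag{1.2}$$
over all entropy solutions of (1.1) with $\alpha\le q\le\beta$ and with prescribed inflow and outflow velocities.

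Cliff, Heinkenschloss, and Shenoy [6] analyzed this problem for $\alpha\ge0$, supersonic inflow, and subsonic outflow. Every flow then has exactly one shock and no sonic point. They made the shock location an independent variable and gave sufficient conditions for the existence of an optimal control [6, Theorem 3.2]. They obtained Lagrange multipliers when $u^d$ has an absolutely continuous derivative and the linearized state equation satisfies a nondegeneracy condition [6, Theorem 5.1 and (4.10)].

Two difficulties arise if the duct is allowed to converge. The number of shocks is no longer known and need not be finite. Moreover, $f'(c)=0$, so the linearized equation and its adjoint are singular at sonic points. Giles and Pierce [9] constructed adjoint solutions of the quasi-one-dimensional Euler equations for a given converging–diverging duct. They found that the adjoint is continuous at a shock, satisfies an internal boundary condition there, and has a logarithmic singularity at a sonic throat. Such singularities were studied further by Lozano [12]. Schütz, Noelle, Steiner, and May [14] justified the internal boundary condition for one shock, assuming that the state and the adjoint are vanishing viscosity limits. These papers concern the adjoint of a given flow with known structure. In a design problem the structure is part of the unknown.

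Our main result, Theorem 5.1, gives a bounded Lagrange multiplier at every $L^2$-local minimizer of (1.2). It requires only that $u^d$ have bounded variation and that the boundary velocities be nonsonic. The bounds $\alpha<\beta$ are arbitrary, and nothing is assumed about the shocks or the sonic set. In the setting of [6], it removes the nondegeneracy condition and admits targets that have shocks themselves. For the boundary data of [6] we also give a necessary and sufficient condition for the existence of an optimal control (Theorem 3.1).

In Section 6 we apply the optimality conditions for $\alpha<0<\beta$. The multiplier is Hölder continuous up to the sonic points, and an optimal duct has a corner at each sonic point at which the one-sided limits of the target are nonsonic. We bound the number of shocks under a one-sided Hölder condition of order $1/2$ with a small constant on the target, and we show that this order is sharp.

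Several ingredients have precedents. With one shock and no sonic point, (1.2) is an optimal multiprocess in the sense of Clarke and Vinter [5]. Their maximum principle allows data that are measurable in $x$; see also [11]. However, it allows the multiplier of the cost to vanish, and it requires finitely many stages and Lipschitz dependence on the state. Both requirements can fail here. Palladino and Vinter [13] showed that, for differential inclusions, the Hamiltonian inherits bounded variation from the data. Condition (c) of Theorem 5.1 is of this kind. Our proof combines an adapted penalization, as in Barbu [2], with variations of the independent variable, a classical device that was applied to discontinuous integrands in [1]. For the sensitivity of steady forced conservation laws see [7], and for time-dependent problems with shocks see [3], [4], [15].

## 2 Duct Flows with Shocks and Sonic Points

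The physical range of the velocity is $I=(0,\sqrt{2H})$. On $I$ the function $G$ is positive and decreasing, and $f$ is strictly convex with minimum $f(c)=2c$. For $w\ge 2c$ the equation $f(v)=w$ has the supersonic and subsonic roots
$$U^\pm(w)=\tfrac12\big(w\pm\sqrt{w^2-4c^2}\big),\qquad U^+(w)U^-(w)=c^2 .$$
We set
$$\Phi(v)=\int_c^v\frac{f'(y)}{G(y)}\,dy=\ln\frac{c\,(2H-c^2)^{1/(\gamma-1)}}{v\,(2H-v^2)^{1/(\gamma-1)}} .$$
This function is nonnegative and tends to infinity at both ends of $I$. As long as $U^\pm(w)\in I$,
$$\frac{d}{dw}\Phi(U^\pm(w))=\frac1{G(U^\pm(w))}.\tag{2.1}$$
In particular, $\Phi(U^+(w))>\Phi(U^-(w))$ for $w>2c$.

Throughout the paper the boundary velocities satisfy
$$u_{\rm in},\,u_{\rm out}\in I\setminus\{c\}.$$

**Definition 2.1** A *flow* is a right continuous function $u$ on $\mathbb R$ with left limits and with values in a compact subset of $I$, such that

1. $u=u_{\rm in}$ on $(-\infty,0)$ and $u=u_{\rm out}$ on $[1,\infty)$;
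2. the flux $w=f(u)$ is continuous on $\mathbb R$ and belongs to $H^1(0,1)$;
3. $u(x-)\ge u(x+)$ for all $x$.

Its *control* is $q=w'/G(u)\in L^2(0,1)$.

Continuity of $w$ is the Rankine–Hugoniot condition, and the third requirement is the entropy condition. A *shock* is a discontinuity of $u$. As in [6], shocks at $0$ and $1$ are permitted.

The *sonic set* $Z=\{w=2c\}$ is a compact subset of $(0,1)$, and we write $N=(0,1)\setminus Z$. The components of $\mathbb R\setminus Z$ are called *segments*. At most two of them are unbounded. The others, called *inner segments*, have two sonic endpoints.

**Lemma 2.2** *Let $u$ be a flow.*

*(i) The function $u$ is continuous at sonic points, and $q=0$ a.e. on $Z$. A segment contains at most one shock. If it contains one, then $u=U^+(w)$ to its left and $u=U^-(w)$ to its right. Otherwise $u$ stays on one branch.*

*(ii) On an interval without shocks, $\Phi(u)$ is absolutely continuous and $\Phi(u)'=q$.*

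*(iii) We have $\Phi(u(x))\le\Phi(u_{\rm in})+\int_0^1\max(q,0)\,dy$ for all $x$.*

**Proof:** (i) We have $|u-c|\le C\sqrt{w-2c}$, and $w'=0$ a.e. on a level set of $w$. On a segment, the sign of $u-c$ has one-sided limits, so its jumps are isolated. Each jump goes from $+$ to $-$. Hence there is at most one.

(ii) Inside a segment this is the chain rule. Thus $q$ has integral zero over every inner segment without a shock. Since $q=0$ a.e. on $Z$, it has integral zero between any two sonic points of the interval. Splitting $[x,y]$ at its first and last sonic points gives $\Phi(u(y))-\Phi(u(x))=\int_x^yq$.

(iii) For $x\notin Z$, integrate (ii) along the segment containing $x$, and note that $\Phi(u)$ decreases across a shock. □

**Lemma 2.3** *Let $u_n$ be flows whose controls $q_n$ are bounded in $L^2(0,1)$. Then all $u_n$ take values in one compact subset of $I$, and there are a subsequence and a flow $u$ with the following properties.*

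*(i) $w_n\to w$ uniformly and $q_n\rightharpoonup q$ in $L^2(0,1)$.*

*(ii) If $x_n\to x$, every accumulation point of $u_n(x_n)$ belongs to $\{u(x-),u(x+)\}$. In particular, $u_n\to u$ a.e. and in $L^2(0,1)$.*

*(iii) Every shock $s$ of $u$ is a limit of shocks $s_n$ of $u_n$, and $u_n(s_n\pm)\to u(s\pm)$.*

**Proof:** The first assertion follows from Lemma 2.2(iii). Hence $w_n$ is bounded in $H^1(0,1)$, and a subsequence converges uniformly to some $w\ge2c$.

Let $(a,b)$ be a component of $\{w>2c\}$ and let $S\subset(a,b)$ be a compact interval. For large $n$ there is a point of $S$ such that, in the interior of $S$, $u_n=U^+(w_n)$ to its left and $u_n=U^-(w_n)$ to its right. Exhaust every component by countably many such intervals, and take a diagonal subsequence along which all these points converge. For each component we obtain $s\in[a,b]$ such that $u_n\to U^+(w)$ locally uniformly on $(a,s)$ and $u_n\to U^-(w)$ locally uniformly on $(s,b)$.

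Define $u$ by these limits and right continuity, and put $u=c$ where $w=2c$. Then $u$ is a flow. Properties (ii) and (iii) follow from the construction and from $|u_n-c|\le C\sqrt{w_n-2c}$. Finally, $w_n'\rightharpoonup w'$ and $1/G(u_n)\to1/G(u)$ boundedly a.e., so $q_n\rightharpoonup q$. □

## 3 The Design Problem

A flow is *admissible* if $\alpha\le q\le\beta$ a.e. on $(0,1)$. A *solution* of (1.2) minimizes $J$ over all admissible flows. An admissible flow $u$ is a *local solution* if, for some $r>0$, it minimizes $J$ over the admissible flows $v$ with $\|v-u\|\le r$. Here and below $\|\cdot\|$ is the norm of $L^2(0,1)$.

The boundary data considered in [6] are
$$c<u_{\rm in}<\sqrt{2H},\qquad c^2/\sqrt{2H}<u_{\rm out}<c.\tag{3.1}$$
If in addition $\alpha\ge0$, the flux of an admissible flow is nondecreasing. Such a flow has no sonic point and exactly one shock, and (1.2) is the problem of [6] written in the variable $x$.

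**Theorem 3.1** *Let $u^d\in L^2(0,1)$. Problem (1.2) has a solution if and only if there is an admissible flow. Under (3.1), this is the case if and only if $[\alpha,\beta]$ meets the closed interval with endpoints*
$$a^-=\Phi(u_{\rm out})-\Phi(c^2/u_{\rm in}),\qquad a^+=\Phi(c^2/u_{\rm out})-\Phi(u_{\rm in}).$$

**Proof:** By Lemma 2.3 the admissible flows form a compact subset of $L^2(0,1)$. This proves the first assertion. Now assume (3.1), and put $w_0=f(u_{\rm in})$ and $w_1=f(u_{\rm out})$. By (2.1),
$$a^\pm=\int_{w_0}^{w_1}\frac{dw}{G(U^\pm(w))}.$$

(i) Sufficiency. If $w_0=w_1$, then $a^\pm=0$, and we take $q=0$ with a shock at any point. Otherwise, as $m$ runs from $w_0$ to $w_1$, the number
$$a(m)=\int_{w_0}^m\frac{dw}{G(U^+(w))}+\int_m^{w_1}\frac{dw}{G(U^-(w))}\ne0$$
runs from $a^-$ to $a^+$. Choose $m$ with $a(m)\in[\alpha,\beta]$ and set $q\equiv a(m)$. Follow the supersonic branch until $w=m$, and the subsonic branch afterwards. The flux reaches $w_1$ exactly at $x=1$.

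(ii) Necessity. For an admissible flow,
$$a^-=\int_0^1q\,\frac{G(u)}{G(U^-(w))}\,dx,$$
and the quotient lies in $(0,1]$. If $\alpha\le0\le\beta$, this gives $a^-\in[\alpha,\beta]$. Otherwise $w$ is monotone, so $U^+(w)\in I$, and the same formula holds for $a^+$ with a quotient that is at least $1$. For $\alpha>0$ we obtain $a^-\le\beta$ and $a^+\ge\alpha$. For $\beta<0$ we obtain $a^-\ge\alpha$ and $a^+\le\beta$. In both cases the intervals meet. □

For the data used in the computations of [6], namely $\gamma=1.4$, $H=3.6$, $u_{\rm in}=1.299$, and $u_{\rm out}=0.506$, one finds $a^-\approx0.377$ and $a^+\approx2.529$.

## 4 The Penalized Problem

From now on $u^d\in BV(0,1)$. We use its right continuous representative, extend it to $\mathbb R$ by its one-sided limits at $0$ and $1$, and denote its distributional derivative by $\nu$. We also put
$$h(p)=\max\{\alpha p,\beta p\}.$$

Let $u$ be a local solution with radius $r$. Once the bounds on $q$ are replaced by a penalty, we may reparametrize the duct. This variation moves all shocks and sonic points at once and does not involve the linearized state equation.

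Let $\eta_n\ge0$ be even mollifiers supported in $[-1/n,1/n]$, and set
$$\psi_n(q)=\frac n2\operatorname{dist}(q,[\alpha,\beta])^2,\qquad (Bv)(x)=\int_0^xv\,dy .$$
For a flow $v$ with control $q_v$ define
$$J_n(v)=\frac12\|v-\eta_n*u^d\|^2+\frac12\|B(v-u)\|^2+\int_0^1\psi_n(q_v)\,dx .$$
The operator $B$ makes the second term quadratic in the displacement of a shock.

By Lemma 2.3 and the convexity and coercivity of $\psi_n$, the functional $J_n$ has a minimizer $u_n$ among the flows with $\|v-u\|\le r$. We attach the index $n$ to its flux, control, and sonic set. Since $J_n(u_n)\le J_n(u)\to J(u)$, we have
$$\int_0^1\psi_n(q_n)\,dx\le C.\tag{4.1}$$
Constants in Sections 4 and 5 do not depend on $n$.

A subsequence of $u_n$ converges, in the sense of Lemma 2.3, to a flow $v$ with $\|v-u\|\le r$. By (4.1) it is admissible, and
$$J(v)+\tfrac12\|B(v-u)\|^2\le J(u).$$
Hence $v=u$. We keep this subsequence and take $n$ so large that $\|u_n-u\|<r$. Define
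$$p_n=\psi_n'(q_n),\qquad \lambda_n=\frac{p_n}{G(u_n)},\qquad E_n=h(p_n)+\frac{p_n^2}{2n},$$
$$e_n=\eta_n*u^d-B^*B(u_n-u).$$
Note that $p_n>0$ means $q_n>\beta$, and $p_n<0$ means $q_n<\alpha$. Moreover, $B^*B(u_n-u)\to0$ in $C^1[0,1]$. Thus $e_n$ is bounded in $W^{1,1}(0,1)$ and converges to $u^d$ at every continuity point of $u^d$.

**Lemma 4.1** *On $(0,1)\setminus Z_n$ the function $\lambda_n$ has a locally absolutely continuous representative, and*
$$f'(u_n)\lambda_n'+q_nG'(u_n)\lambda_n=u_n-e_n .\tag{4.2}$$
*On all of $(0,1)$ the function $\mathcal H_n=E_n-\frac12u_n^2+u_ne_n$ has a Lipschitz continuous representative, and*
$$\mathcal H_n'=u_ne_n'.\tag{4.3}$$
*In particular,*
$$\operatorname{ess\,sup}E_n-\operatorname{ess\,inf}E_n\le C.\tag{4.4}$$

**Proof:** Up to a constant independent of $v$,
$$J_n(v)=\int_0^1\Big(\frac12v^2-e_nv+\psi_n(q_v)\Big)dx+\frac12\|B(v-u_n)\|^2.\tag{4.5}$$
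We use two families of flows $v_\tau$ that tend to $u_n$ in $L^2$ as $\tau\to0$. For both, the last term is $O(\tau^2)$. Differentiation under the integral is justified because $q_n\in L^2$ and $\psi_n'$ grows linearly.

(i) Variation of the flux. Let $\varphi\in C_c^\infty((0,1)\setminus Z_n)$. Put $v_\tau=U^\pm(w_n+\tau\varphi)$, using at each point the branch of $u_n$. For small $|\tau|$ this is a flow, $\|v_\tau-u_n\|_\infty=O(\tau)$, and $\partial_\tau v_\tau=\varphi/f'(u_n)$ at $\tau=0$. Differentiating (4.5) gives
$$\int_0^1\Big(\lambda_n\varphi'+\frac{u_n-e_n-q_nG'(u_n)\lambda_n}{f'(u_n)}\,\varphi\Big)dx=0 .$$
This is (4.2). The support of $\varphi$ may contain shocks.

(ii) Reparametrization. Let $\zeta\in C_c^\infty(0,1)$, $\phi_\tau(y)=y+\tau\zeta(y)$, and $v_\tau=u_n\circ\phi_\tau^{-1}$. For small $|\tau|$ this is a flow with control $(q_n/\phi_\tau')\circ\phi_\tau^{-1}$. Uniformly in $x$,
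$$Bv_\tau(x)=\int_0^{\phi_\tau^{-1}(x)}u_n\phi_\tau'\,dy=Bu_n(x)+O(\tau).$$
The integral in (4.5) equals
$$\int_0^1\Big(\frac12u_n^2-u_n\,(e_n\circ\phi_\tau)+\psi_n(q_n/\phi_\tau')\Big)\phi_\tau'\,dy .$$
Since $q_np_n-\psi_n(q_n)=E_n$, its derivative at $\tau=0$ is $-\int_0^1(\mathcal H_n\zeta'+u_ne_n'\zeta)\,dy$. This vanishes for all $\zeta$, which proves (4.3). The bounds on $u_n$ and $e_n$ now give (4.4). □

If $0\notin(\alpha,\beta)$, then $w$ is monotone and $w\ge\min\{f(u_{\rm in}),f(u_{\rm out})\}>2c$. Thus, for some $\delta>0$ and all large $n$,
$$Z=Z_n=\emptyset\quad\text{and}\quad|f'(u_n)|\ge\delta\qquad\text{if }0\notin(\alpha,\beta).\tag{4.6}$$
If $\alpha<0<\beta$, we write $\mu=\min\{-\alpha,\beta\}$. Then $h(p)\ge\mu|p|$.

**Lemma 4.2** *We have $\|p_n\|_\infty\le C\sqrt n$. If $\|p_n\|_\infty\to\infty$, then $\operatorname{ess\,inf}|p_n|\to\infty$.*

**Proof:** Since $\psi_n(q_n)=p_n^2/(2n)$, estimate (4.1) gives $\|p_n\|\le C\sqrt n$.

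If $\alpha<0<\beta$, then $\mu|p_n|\le E_n\le C|p_n|+p_n^2/(2n)$. In particular $\int_0^1E_n\le C\sqrt n$, and both assertions follow from (4.4).

Otherwise, (4.2), (4.6), and Gronwall's inequality give $\sup|\lambda_n|\le C(1+\inf|\lambda_n|)$. This again implies both assertions. □

**Lemma 4.3** *Suppose that $|p_n|\ge\delta>0$ a.e. on an open interval $S\subset(0,1)$ for all large $n$. Then, along a subsequence, there are points $t_n\to t\in\bar S$ such that, on $S$, $p_n<0$ to the left of $t_n$ and $p_n>0$ to the right of $t_n$. Consequently*
$$q=\alpha\ \text{ a.e. on }S\cap\{x<t\},\qquad q=\beta\ \text{ a.e. on }S\cap\{x>t\},\qquad Z\cap S=\{t\}\cap S.$$

**Proof:** On each component of $S\setminus Z_n$ the function $\lambda_n$ is continuous and bounded away from zero, so it has one sign. If $0\notin(\alpha,\beta)$, the assertions follow from (4.6), with $t_n=t$ an endpoint of $S$.

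Let $\alpha<0<\beta$. Then $q_n$ is nonzero and has the sign of $p_n$ a.e. on $S$. Hence $Z_n\cap S$ is a null set, and $w_n$ is strictly monotone on each component of $S\setminus Z_n$. Two sonic points in $S$ would enclose such a component with two sonic endpoints, which is impossible.

If there is one sonic point, call it $t_n$. Then $w_n$ decreases to its left and increases to its right. If there is none, take the appropriate endpoint of $S$. Choose a subsequence with $t_n\to t$. Weak convergence of $q_n$ and admissibility of $u$ give the formulas for $q$. If $t\in S$, then $w(t)=\lim w_n(t_n)=2c$. There is no other sonic point in $S$, since $w\ge2c$ is strictly monotone on both sides of $t$. □

## 5 Optimality Conditions

The adjoint equation and the Hamiltonian of (1.2) are
$$f'(u)\lambda'+qG'(u)\lambda=u-u^d,\tag{5.1}$$
$$\mathcal H=h(\lambda)G(u)-\tfrac12u^2+u\,u^d.\tag{5.2}$$
On a subinterval of $N$ without shocks, (1.1) shows that (5.1) is equivalent to
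$$p'=\frac{u-u^d}{\Phi'(u)},\qquad p=\lambda G(u).\tag{5.3}$$

At a shock $s$ we write $u_l=u(s-)$, $u_r=u(s+)$, and $\bar u=(u_l+u_r)/2$. From $u_lu_r=c^2$ we get $\bar u>c$ and
$$G(u_r)-G(u_l)=(1+\bar\gamma)(u_l-u_r).$$
Let $[\,\cdot\,]$ denote the right limit minus the left limit. If $\lambda$ is continuous at $s$ and $\hat u\in[u_r,u_l]$, it follows that
$$[\mathcal H]-\hat u\,[u^d]=(u_l-u_r)\big((1+\bar\gamma)h(\lambda(s))+\bar u-\tilde u^d\big),\tag{5.4}$$
where
$$\tilde u^d=\frac{(u_l-\hat u)\,u^d(s-)+(\hat u-u_r)\,u^d(s+)}{u_l-u_r}.$$
As $\hat u$ varies, $\tilde u^d$ takes all values between $u^d(s-)$ and $u^d(s+)$.

**Theorem 5.1** *Let $\alpha<\beta$, $u_{\rm in},u_{\rm out}\in I\setminus\{c\}$, and $u^d\in BV(0,1)$. For every local solution $u$ of (1.2) there is $\lambda\in L^\infty(0,1)$, with $\lambda=0$ on $Z$, such that the following hold.*

*(a) The function $\lambda$ is locally Lipschitz continuous on $N$, in particular across the shocks in $(0,1)$, and satisfies (5.1) a.e. on $N$.*

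*(b) We have $q=\beta$ a.e. on $\{\lambda>0\}$ and $q=\alpha$ a.e. on $\{\lambda<0\}$.*

*(c) The Hamiltonian (5.2) agrees a.e. with a function of bounded variation. Its distributional derivative on the whole interval $(0,1)$ is*
$$D\mathcal H=\hat u\,\nu,$$
*where $\nu=Du^d$ and $\hat u$ is a Borel function with $u(x+)\le\hat u(x)\le u(x-)$ for all $x$.*

**Proof:** We use the sequence of Section 4. After passing to a subsequence, $\|p_n\|_\infty$ is bounded or tends to infinity.

(i) The bounded case: conditions (a) and (b). The controls $q_n$ are uniformly bounded, since $\operatorname{dist}(q_n,[\alpha,\beta])=|p_n|/n$. On a compact subinterval of $N$, the functions $|f'(u_n)|$ are bounded away from zero for large $n$. By (4.2), the $\lambda_n$ are uniformly Lipschitz continuous there. A subsequence therefore converges locally uniformly on $N$ to a bounded function $\lambda$. We put $\lambda=0$ on $Z$.

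Divide (4.2) by $f'(u_n)$ and integrate. Since $q_n$ converges weakly and all other factors converge boundedly a.e., we obtain (a). On a compact subinterval of $\{\lambda>0\}$ we have $q_n>\beta$ for large $n$, so $q=\beta$ a.e. there. The set $\{\lambda<0\}$ is treated in the same way. This proves (b).

(ii) The bounded case: condition (c). By (4.3) and Helly's theorem, we may assume that $\mathcal H_n$ converges pointwise and boundedly to a function $\mathcal H_\infty$ of bounded variation.

By Lemma 2.3(ii), $(\eta_n*u_n)(x)\to u(x)$ at every continuity point of $u$. At each of the countably many shocks, the accumulation points of this sequence lie in $[u(x+),u(x-)]$. Along a diagonal subsequence, $\eta_n*u_n$ thus converges everywhere to a function $\hat u$ as in (c). For $\varphi\in C_c^\infty(0,1)$, dominated convergence gives
$$\int\varphi\,u_ne_n'\,dx=\int\eta_n*(\varphi u_n)\,d\nu+o(1)\longrightarrow\int\varphi\,\hat u\,d\nu .$$
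Hence $D\mathcal H_\infty=\hat u\nu$.

It remains to identify $\mathcal H_\infty$. Use the representative $E_n=\mathcal H_n+\frac12u_n^2-u_ne_n$, and put $E=\mathcal H_\infty+\frac12u^2-uu^d$. Then $E_n\to E$ wherever $u$ and $u^d$ are continuous. By the definition of $E_n$, we have $E=h(\lambda)G(u)$ a.e. on $N$. We must show that $E=0$ a.e. on $Z$. By (4.6) we may assume $\alpha<0<\beta$, so that $E\ge0$ a.e.

Let $x\in Z$ be a continuity point of $u^d$ with $E(x)>0$. For an open interval $S\ni x$,
$$\limsup_n\int_S|e_n'|\,dy\le|\nu|(\bar S),\qquad\limsup_n\,\sup_S|u_n-c|\le C\sup_S\sqrt{w-2c}.$$
Both right-hand sides tend to zero as $S$ shrinks to $x$. By (4.3) we can therefore choose $S$ so that $E_n\ge E(x)/2$ on $S$ for large $n$. Then $|p_n|$ is bounded away from zero on $S$, and Lemma 4.3 shows that $x$ is an isolated point of $Z$. There are at most countably many such points. This proves (c).

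(iii) The unbounded case: the form of $q$. Let $\|p_n\|_\infty\to\infty$. By Lemmas 4.2 and 4.3 there is $t\in[0,1]$ with
$$q=\alpha\ \text{ on }(0,t),\qquad q=\beta\ \text{ on }(t,1),\qquad Z=\{t\}\cap(0,1).$$
If $0<t<1$, then $\alpha<0<\beta$ by (4.6). Otherwise $q$ is constant. Thus either $q$ is bounded away from zero or $q\equiv0$. In both cases we construct $\lambda$ directly.

(iv) The unbounded case with $q\not\equiv0$. We first show that $u$ has no shock in $(0,1)$. Suppose that $s$ is one. Then $s\ne t$, and $q$ equals a constant $q_0\in\{\alpha,\beta\}\setminus\{0\}$ near $s$. Let $s_n\to s$ be the shocks from Lemma 2.3(iii), and put $G_n^\pm=G(u_n(s_n\pm))$. By Lemma 4.3, $h(p_n)=q_0p_n$ near $s$ for large $n$. The jump of $E_n$ at $s_n$ is therefore
$$\lambda_n(s_n)\,(G_n^+-G_n^-)\Big(q_0+\frac{\lambda_n(s_n)(G_n^++G_n^-)}{2n}\Big).$$
The second factor has a positive limit. By Lemma 4.2, the first tends to infinity in modulus and the third tends to $q_0\neq0$. This contradicts (4.4).

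Hence $u$ is continuous on $(0,1)$. By Lemma 2.2(ii) it is smooth and monotone on each side of $t$, so it is absolutely continuous. On $N$ define
$$p(x)=\frac1{q(x)}\Big(k+\int_0^x(u-u^d)u'\,dy\Big),\qquad\lambda=\frac p{G(u)},$$
and put $\lambda=0$ on $Z$. If $0<t<1$, condition (b) holds for a large positive constant $k$. If $q$ is constant, it holds for $k$ of large modulus and suitable sign. Since $\Phi'(u)u'=q$, equation (5.3) holds, and (a) follows. Finally, $h(\lambda)G(u)=qp$, so the product rule gives $D\mathcal H=u\nu$.

(v) The unbounded case with $q\equiv0$. Now $\alpha=0$ or $\beta=0$, the flux is constant, and $u$ is constant apart from at most one shock. Let $\lambda$ be a primitive of $(u-u^d)/f'(u)$ that is negative on $[0,1]$ if $\alpha=0$ and positive if $\beta=0$. Then (a) and (b) hold, $h(\lambda)=0$, and $D\mathcal H=u\nu$ away from the shock.

If there is a shock $s\in(0,1)$, moving it to $s+\tau$ gives an admissible flow and changes $J$ by
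$$(u_l-u_r)\int_s^{s+\tau}(\bar u-u^d)\,dx.$$
This is nonnegative for small $\tau$ of either sign, so $u^d(s+)\le\bar u\le u^d(s-)$. Choose $\hat u(s)$ such that $\tilde u^d=\bar u$. By (5.4), condition (c) also holds at $s$. □

**Corollary 5.2** *In Theorem 5.1, every shock $s\in(0,1)$ satisfies*
$$(1+\bar\gamma)\,h(\lambda(s))=\tilde u^d-\bar u\tag{5.5}$$
*with a number $\tilde u^d$ between $u^d(s-)$ and $u^d(s+)$. If $u^d$ is continuous, $u$ has a shock in $(0,1)$, and $q\not\equiv0$, then $\lambda$ is unique.*

**Proof:** Equation (5.5) follows from (c) and (5.4).

Let $u^d$ be continuous, and let $\lambda^1,\lambda^2$ be two multipliers. Since $\nu$ has no atoms, (c) shows that $(h(\lambda^1)-h(\lambda^2))G(u)$ is a.e. constant. By (5.5) the constant is zero. Condition (b) gives $h(\lambda^i)=q\lambda^i$, so $q(\lambda^1-\lambda^2)=0$ a.e.

On a component of $N$, the difference $\lambda^1-\lambda^2$ solves a homogeneous linear equation, so it vanishes everywhere or nowhere. In the second case $w$ is constant on the component. The component then has no sonic endpoint, so it is $(0,1)$ and $q\equiv0$. □

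Equation (5.5) is the internal boundary condition of Giles and Pierce [9] for our objective, extended to discontinuous targets.

**Remark 5.3** Consider the setting of [6], with a smooth target and a shock $s\in(0,1)$. Put
$$\lambda_L(\xi)=\lambda(s\xi),\qquad\lambda_R(\xi)=-\lambda(1-(1-s)\xi),\qquad\lambda_s=-\lambda(s).$$
Then (a) and (b) become [6, (5.4)–(5.6), (5.11), (5.12)]. Testing (c) with the piecewise linear function that equals $1$ at $s$ and vanishes at $0$ and $1$ gives [6, (5.7)]. Thus the optimality system of [6] holds at every such local solution.

The relation $\lambda_L(1)=-\lambda_R(1)$, interpreted in [6] as a jump of the co-state, comes from the reversed orientation of the right subinterval. In the variable $x$ the co-state is continuous, in agreement with [9]. For $\alpha>0$, equation (5.5) shows that it vanishes at the shock exactly when $u^d(s)=\bar u$.

**Remark 5.4** The condition [6, (4.10)] can be evaluated at a feasible point with $0<s<1$. By (1.1), $qG'(u)/f'(u)=(\ln G(u))'$ on each side of the shock. The integrating factors in that condition are therefore quotients of values of $G$, and it reduces to
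$$\frac{G(u_l)}{s}\int_0^sq\,dx\ \ne\ \frac{G(u_r)}{1-s}\int_s^1q\,dx .$$
It fails whenever the mean values of $q$ to the left and right of the shock have the ratio $G(u_r)/G(u_l)$. Theorem 5.1 shows that this failure does not affect the existence of multipliers at a local solution.

## 6 Throats and Shocks of Optimal Flows

In this section $\alpha<0<\beta$ and $u^d\in BV(0,1)$. By Lemma 2.2(iii), all admissible flows take values in the compact interval $K=\{\Phi\le\Phi(u_{\rm in})+\beta\}$. Since $\Phi''(c)>0$ and $\Phi'$ vanishes only at $c$, there is $\Lambda\ge1$ with
$$\Lambda^{-1}(v-c)^2\le\Phi(v)\le\Lambda(v-c)^2,\qquad|\Phi'(v)|\ge\Lambda^{-1}\sqrt{\Phi(v)},\qquad v\in K.\tag{6.1}$$
The fluxes of admissible flows are uniformly Lipschitz continuous, and a continuous flow can change branch only at a sonic point. Hence there is $C_0$ such that every admissible flow satisfies
$$|u(x)-u(y)|\le C_0|x-y|^{1/2}\quad\text{on intervals without shocks.}\tag{6.2}$$

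Let $u$ be a local solution and let $\lambda$ be a multiplier from Theorem 5.1.

**Lemma 6.1** *There is a constant $C$ such that $|\lambda(x)-\lambda(y)|\le C|x-y|^{1/2}$ on every component $(a,b)$ of $N$. If $a\in Z$, then $\lambda(a+)\ge0$, and if $b\in Z$, then $\lambda(b-)\le0$. In particular, $|\lambda|\le C\sqrt{b-a}$ on an inner segment.*

**Proof:** Let $[x,y]\subset(a,b)$ contain no shock, and suppose first that $p=\lambda G(u)$ has no zero in $(x,y)$. By (b), $\Phi(u)$ is a positive affine function on $[x,y]$ whose slope has modulus at least $\mu$. From (5.3) and (6.1),
$$|p(y)-p(x)|\le C\int_x^y\Phi(u)^{-1/2}\le 2C\sqrt{(y-x)/\mu}.$$
If $p$ has zeros in $(x,y)$, apply this estimate up to the first and from the last zero in $[x,y]$. Since $p$ is bounded, (6.2) gives the Hölder estimate for $\lambda=p/G(u)$. It extends across the shock, if there is one, because $\lambda$ is continuous there.

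If $a\in Z$ and $\lambda(a+)<0$, then $q=\alpha<0$ just to the right of $a$. This is impossible because $w\ge 2c=w(a)$. The argument at $b$ is the same. □

**Theorem 6.2** *Let $t\in Z$. If $u^d(t+)\ne c$, then some interval $(t,t+\varepsilon)$ contains no sonic point and no shock, and $q=\beta$ a.e. on it. If $u^d(t-)\ne c$, the same holds on some interval $(t-\varepsilon,t)$ with $q=\alpha$. In particular, $u^d=c$ a.e. on $Z$. At every isolated sonic point,*
$$\alpha\,\lambda(t-)=\beta\,\lambda(t+).\tag{6.3}$$

**Proof:** Let $u^d(t+)\ne c$, and suppose that sonic points $t_k$ decrease strictly to $t$. A shock in $(t,t_k)$ lies in an inner segment of length at most $t_k-t$. By Lemma 6.1, (6.2), and (5.5), it satisfies $|\tilde u^d-c|\le C\sqrt{t_k-t}$. This is impossible for large $k$. Thus $(t,t_k)$ contains no shock, and Lemma 2.2(ii) gives
$$\Phi(u(x))\le T_k(x):=\min\{\beta(x-t),\,|\alpha|(t_k-x)\},\qquad t\le x\le t_k .$$

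Let $v_k=u$ outside $(t,t_k)$. Inside, define $v_k$ by $\Phi(v_k)=T_k$, on the same side of $c$ as $u^d(t+)$. This is an admissible flow, and $v_k\to u$ in $L^2$. For large $k$ we have, on $(t,t_k)$,
$$u\le v_k<u^d\quad\text{if }u^d(t+)>c,\qquad u\ge v_k>u^d\quad\text{if }u^d(t+)<c .$$
Moreover, $v_k\ne u$ near $t_{k+1}$. Hence $J(v_k)<J(u)$, a contradiction.

Therefore some interval $(t,t+\varepsilon)$ lies in one segment, and we may assume that it contains no shock. For small $\varepsilon$, (5.3) shows that $p$ is strictly monotone there. After decreasing $\varepsilon$ once more, $p$ has no zero, so $q$ is constantly equal to one of the bounds. This bound is $\beta$, because $w>w(t)$. The argument to the left of $t$ is the same.

It follows that a sonic point with $u^d(t)\ne c$ is isolated or is a discontinuity of $u^d$. There are at most countably many such points.

Finally, at an isolated sonic point $u$ is continuous, and (c) gives $h(\lambda(t-))=h(\lambda(t+))$. With the signs from Lemma 6.1, this is (6.3). □

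If a flow crosses $c$ at $t$ with finite nonzero slope, and $u^d$ is continuous at $t$ with $u^d(t)\ne c$, then the right-hand side of (5.3) behaves like a nonzero multiple of $1/(x-t)$. This is the scalar counterpart of the logarithmic singularity in [9]. By Theorem 6.2, such a flow is never a local solution.

We now count the shocks. The constants
$$\kappa=\frac12\sqrt{\frac\mu\Lambda},\qquad \ell_1=\frac{(\min_KG)^2}{4\Lambda\beta}$$
depend only on $\gamma$, $H$, $u_{\rm in}$, $\alpha$, and $\beta$.

**Theorem 6.3** *Let $\alpha<0<\beta$ and $u^d\in BV(0,1)$. Suppose that $m\ge0$ points divide $(0,1)$ into open intervals, and that for some $\ell_0>0$*
$$u^d(x)-u^d(y)\le\kappa\sqrt{y-x}\tag{6.4}$$
*whenever $x<y\le x+\ell_0$ lie in the same interval. Then every local solution has at most*
$$m+2+\frac1{\min\{\ell_0,\ell_1\}}$$
*shocks.*

**Proof:** Each segment contains at most one shock. At most two segments are unbounded, and at most $m$ contain a dividing point. It therefore suffices to consider an inner segment $(a,b)$ that contains a shock $s$ and no dividing point, and to show that $b-a\le\ell_0$ implies $b-a\ge\ell_1$.

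By (6.4), $u^d(s-)\le\tilde u^d\le u^d(s+)$. Hence
$$u^d(y)\ge\tilde u^d-\kappa\sqrt{y-s}\ \text{ on }(s,b),\qquad u^d(y)\le\tilde u^d+\kappa\sqrt{s-y}\ \text{ on }(a,s).\tag{6.5}$$
Since $h\ge0$, equation (5.5) gives $\tilde u^d\ge\bar u>c$.

(i) Suppose that $\lambda(s)\ge0$. Just to the right of $s$ we have $u<c<u^d$ and $\Phi'(u)<0$, so $p'>0$ by (5.3). Thus $p>0$ on a maximal interval $(s,y_0)\subset(s,b)$. There $q=\beta$ and $w$ increases. Hence $y_0<b$ and $p(y_0)=0$.

For $y\in(s,y_0)$ we have $\Phi(u(y))\ge\mu(y-s)$. By (6.1) and (6.5),
$$u(y)\le c-2\kappa\sqrt{y-s}<u^d(y).$$
So $p'>0$ on all of $(s,y_0)$, which contradicts $p(y_0)=0$.

(ii) Therefore $\lambda(s)<0$. Let $(y_0,s)\subset(a,s)$ be the maximal interval on which $p<0$. There $q=\alpha$, the flow is supersonic, and both $u$ and $w$ decrease. Hence $y_0>a$ and $p(y_0)=0$.

For $y\in(y_0,s)$ we have $\Phi(u(y))\ge\mu(s-y)$ and $\bar u\le(u(y)+c)/2$. Thus
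$$u(y)-\bar u\ge\tfrac12(u(y)-c)\ge\kappa\sqrt{s-y}.$$
With (6.5) and (5.5) this yields
$$u^d(y)-u(y)\le\tilde u^d-\bar u=(1+\bar\gamma)\,\alpha\lambda(s).$$
By (5.3), $\alpha p'=(u^d-u)|u'|$ on $(y_0,s)$. Integration gives
$$\alpha\lambda(s)\,G(u_l)\le(1+\bar\gamma)\,\alpha\lambda(s)\,(u(y_0)-u_l).$$
Since $\alpha\lambda(s)>0$ and $\bar\gamma<1$, we obtain $u(y_0)-c\ge\frac12\min_KG$. Finally, Lemma 2.2(ii) and (6.1) give
$$\beta(b-a)\ge\Phi(u(y_0))\ge\frac{(\min_KG)^2}{4\Lambda}=\beta\ell_1 .\qquad\square$$

Condition (6.4) holds for some $\ell_0$ if $u^d$ is piecewise Hölder continuous with exponent greater than $1/2$. If $u^d(x)-u^d(y)\le L(y-x)$ for $x<y$ in each piece, we may take $\ell_0=\kappa^2/L^2$, and there are at most $m+C(1+L^2)$ shocks. The next result shows that $\kappa$ cannot be replaced by an arbitrary constant.

**Theorem 6.4** *Let $\alpha<0<\beta$ and $\Phi(u_{\rm in}),\Phi(u_{\rm out})\le\mu/4$. There is a target $u^d\in BV(0,1)\cap C^{0,1/2}[0,1]$ for which (1.2) has a solution and every solution has infinitely many shocks.*

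**Proof:** (i) The target. For $k\ge2$ let
$$L_k=2^{-k},\qquad W_k=(\tfrac12-L_k,\tfrac12+L_k),\qquad s_k=\tfrac12+\tfrac35L_k.$$
We define an admissible flow $v$ as follows. It passes from $u_{\rm in}$ to $c$ with $q=-\mu$ at the beginning of $[0,\frac14]$, and from $c$ to $u_{\rm out}$ with $q=\mu$ at the end of $[\frac34,1]$. For each $k\ge2$, it leaves $c$ at $\frac12+\frac12L_k$ on the supersonic branch with $q=\mu$, has a shock at $s_k$, and returns to $c$ with $q=-\mu$. It does so before $\frac12+\frac7{10}L_k$. Elsewhere $v=c$.

By (6.1), $|v-c|\le C\sqrt{L_k}$ on $W_k$, and the jump at $s_k$ has size at least $\delta_0\sqrt{L_k}$, where $\delta_0=\sqrt{\mu/(10\Lambda)}$.

For $0<\varepsilon<1/20$, let $u^d$ be the linear interpolant of $v$ on each interval $[s_k-\varepsilon L_k,s_k+\varepsilon L_k]$, and let $u^d=v$ elsewhere. On the $k$th bump, $u^d$ has variation $O(\sqrt{L_k})$ and a $C^{0,1/2}$ seminorm bounded independently of $k$. Between the bumps it equals $c$. Hence $u^d\in BV\cap C^{0,1/2}$. Moreover,
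$$\int_{W_k}(v-u^d)^2\,dx\le C\varepsilon L_k^2.\tag{6.6}$$
From here on, constants are independent of $k$ and $\varepsilon$.

(ii) Every solution is close to $v$ on all scales. A solution $u$ exists by Theorem 3.1. For any solution put
$$R_k=L_k^{-2}\int_{W_k}(u-u^d)^2\,dx.$$
Comparison with $v$ gives $R_2\le C\varepsilon$.

Suppose that $R_k\le\mu/(64\Lambda)$. We have $v=u^d=c$ for $\frac34L_k\le|x-\frac12|\le L_k$. In each of the two intervals $\frac78L_k<|x-\frac12|<L_k$ there is thus a continuity point of $u$ at which $(u-c)^2\le8R_kL_k$. Call these points $x_1<x_2$.

We change $u$ on $(x_1,x_2)$. Connect $u(x_1)$ to $c$ with $q=-\mu$, connect $c$ to $u(x_2)$ with $q=\mu$, and follow $v$ in between. Each connection has length at most $8\Lambda R_kL_k/\mu\le L_k/8$, so the new flow is admissible. On the connections, its squared distance from $u^d=c$ is at most $8\Lambda^2R_kL_k$. Since $W_{k+1}\subset(x_1,x_2)$, optimality and (6.6) give
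$$R_{k+1}\le C_1(R_k^2+\varepsilon).$$
We may assume that $R_2\le C_1\varepsilon$. For small $\varepsilon$, induction yields $R_k\le2C_1\varepsilon$ for all $k$. Hence
$$\int_{W_k}(u-v)^2\,dx\le C\varepsilon L_k^2.\tag{6.7}$$

(iii) The shocks. Fix $\sigma\in(0,1/20)$ with $8C_0\sqrt\sigma\le\delta_0$. Suppose that $u$ has no shock within distance $\sigma L_k$ of $s_k$. Applying (6.2) to $u$ and $v$ gives
$$(v-u)(s_k-y)-(v-u)(s_k+y)\ge\tfrac12\delta_0\sqrt{L_k},\qquad0<y<\sigma L_k .$$
The integral in (6.7) is then at least $\sigma\delta_0^2L_k^2/8$. This is a contradiction if $\varepsilon$ is small, independently of $k$. So each of the disjoint intervals $(s_k-\sigma L_k,s_k+\sigma L_k)$ contains a shock of $u$. □

## 7 Conclusions

For nonsonic boundary velocities and targets of bounded variation, every $L^2$-local solution of the duct design problem has a bounded Lagrange multiplier. This requires neither a monotone area, nor an invertible linearization, nor knowledge of the shocks and sonic points. One identity for the Hamiltonian contains the conditions at all interior shocks and throats. For bounds of opposite signs, the optimality conditions force corners at sonic points where the target is nonsonic, and they bound the number of shocks for targets above the sharp Hölder exponent $1/2$.

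The conditions are necessary, and we do not claim that they are sufficient. We have not derived the additional inequalities at a shock located at an end of the duct, and we have not studied discretizations. All steady entropy solutions were admitted, including those with shocks in converging parts of the duct, which are dynamically unstable [10]. Excluding them leads to a different design problem.

## References

[1] L. Ambrosio, O. Ascenzi, and G. Buttazzo. Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands. *J. Math. Anal. Appl.*, 142:301–316, 1989.

[2] V. Barbu. *Optimal Control of Variational Inequalities*. Pitman, Boston, 1984.

[3] J. Breitkopf and S. Ulbrich. A sensitivity calculus for optimal control of the generalized Riemann problem for hyperbolic systems of conservation laws. arXiv:2509.22076, 2025.

[4] A. Bressan and W. Shen. Optimality conditions for solutions to hyperbolic balance laws. In *Control Methods in PDE-Dynamical Systems*, Contemp. Math. 426, pages 129–152. AMS, 2007.

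[5] F. H. Clarke and R. B. Vinter. Optimal multiprocesses. *SIAM J. Control Optim.*, 27:1072–1091, 1989.

[6] E. M. Cliff, M. Heinkenschloss, and A. R. Shenoy. An optimal control problem for flows with discontinuities. *J. Optim. Theory Appl.*, 94:273–309, 1997. Theorem and equation numbers refer to the longer version, ICAM Report 95-09-02, Virginia Tech, revised 1996.

[7] M. Ersoy, E. Feireisl, and E. Zuazua. Sensitivity analysis of 1-d steady forced scalar conservation laws. *J. Differential Equations*, 254:3817–3834, 2013.

[8] P. D. Frank and G. R. Shubin. A comparison of optimization-based approaches for a model computational aerodynamics design problem. *J. Comput. Phys.*, 98:74–89, 1992.

[9] M. B. Giles and N. A. Pierce. Analytic adjoint solutions for the quasi-one-dimensional Euler equations. *J. Fluid Mech.*, 426:327–345, 2001.

[10] T.-P. Liu. Nonlinear stability and instability of transonic flows through a nozzle. *Comm. Math. Phys.*, 83:243–260, 1982.

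[11] P. D. Loewen, F. H. Clarke, and R. B. Vinter. Differential inclusions with free time. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 5:573–593, 1988.

[12] C. Lozano. Singular and discontinuous solutions of the adjoint Euler equations. *AIAA J.*, 56:4437–4452, 2018.

[13] M. Palladino and R. B. Vinter. Regularity of the Hamiltonian along optimal trajectories. *SIAM J. Control Optim.*, 53:1892–1919, 2015.

[14] J. Schütz, S. Noelle, C. Steiner, and G. May. A note on adjoint error estimation for one-dimensional stationary balance laws with shocks. *SIAM J. Numer. Anal.*, 51:126–136, 2013. arXiv:1406.3948.

[15] S. Ulbrich. A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms. *SIAM J. Control Optim.*, 41:740–797, 2002.
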